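# An exact threshold for the failure of smooth copula change-point tests in the Frank family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojadinovic and Yi (2023) proposed a change-point test based on the empirical beta copula and justified its multiplier bootstrap for a fixed copula. We determine how strong the dependence may become before the test loses its level. The observations are independent draws from a bivariate Frank copula whose parameter $\theta$ grows at least like a power of the sample size $n$, and the multipliers are independent signs. If $\limsup\theta^3/n<50$, the asymptotic size is at most the nominal level. If $\liminf\theta^3/n>50$, the test rejects the true null hypothesis with probability tending to one. In terms of Kendall's tau, the threshold is $n(1-\tau)^3=32/25$. The failure is caused by smoothing: the non-smooth test keeps its level whenever $\theta^3=O(n)$, and so does a variant of the smooth test in which both coordinates are smoothed by the same auxiliary sample.

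## 1. Introduction

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be continuous random vectors observed in time order. To decide whether their copula is constant, one can estimate it before and after each candidate date and maximize a distance between the two estimates. Bücher, Kojadinovic, Rohmer and Segers (2014) did this with empirical copulas and a Cramér–von Mises distance. They calibrated the test by a multiplier bootstrap in the spirit of Rémillard and Scaillet (2009).

The empirical beta copula of Segers, Sibuya and Tsukahara (2017), a special case of the Bernstein estimator of Sancetta and Satchell (2004), is often more accurate than the empirical copula in small samples. It belongs to a large class of smooth estimators introduced by Kojadinovic and Yi (2021). Kojadinovic and Yi (2023), referred to below as KY, extended the sequential multiplier bootstrap and the change-point test to that class. For a fixed smooth copula, their Theorems 2.10 and 4.3 make the smooth and non-smooth procedures asymptotically equivalent. Their simulations with Frank copulas suggest that smoothing increases the sensitivity to changes near the ends of the sample.

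Less is known under strong dependence. Kiriliouk, Segers and Tsukahara (2021, Section 4.4) and KY (Section 3.3) observed numerically that a different scheme, which draws samples from the empirical beta copula, then behaves poorly. The change-point experiments of KY stop at a Kendall's tau of 0.66. We know of no result on the level of either change-point test when the copula approaches comonotonicity.

The first aim of this work is to find how far the validity of the smooth test extends in that direction. For the Frank family, the answer is an exact threshold at which the asymptotic size jumps from at most the nominal level to one. The second aim is to isolate the cause. Only smoothing across the diagonal enters the threshold, and it can be removed without changing the marginal smoothing.

The proofs use the usual linearization of the empirical copula (see Segers, 2012) and the bias expansion of Bernstein copulas (see Janssen, Swanepoel and Veraverbeke, 2012). Both have to be made uniform in the strength of dependence. We also use a central limit theorem of Hall (1984) and a stability inequality of Bousquet, Klochkov and Zhivotovskiy (2020).

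Section 2 defines the tests, Section 3 states the results and Section 4 discusses their scope. The proofs are in the appendices.

Limits are taken as $n\to\infty$, and $\lesssim$ denotes inequality up to a constant. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if there is a constant $A$ such that, outside an event of negligible probability, $|X|\le Y\log^A n$ holds simultaneously for all indices and arguments under consideration.

## 2. Smooth change-point tests

### 2.1. A family of smooth empirical copulas

A *window* is a nonempty set $I$ of consecutive indices, such as $1{:}k=\{1,\dots,k\}$. Let $\boldsymbol R_i^I$ be the vector of ranks of the bivariate observation $\boldsymbol X_i$ within $I$, and let
$$C_I(u)=\frac1{|I|}\sum_{i\in I}\mathbf 1(\boldsymbol R_i^I/|I|\le u),\qquad u\in[0,1]^2 .$$

**Condition 2.1 (Smoothing distributions).** Fix $\rho\ge0$ and $\omega\in[0,1]$, and put $\kappa=\rho\omega$. For a window of length $k$, let $H_1,H_2$ be the empirical distribution functions (d.f.s) of two standard uniform samples of size $m_k=\lceil k/\rho\rceil$, independent of everything else. The two samples are independent with probability $\omega$ and identical with probability $1-\omega$. If $\rho=0$, both $H_j$ are the identity. With $H(u)=(H_1(u_1),H_2(u_2))$, set
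$$K_kF(u)=\mathbb E_H F(H(u)),\qquad C_I^\nu=K_{|I|}C_I .$$

Three choices are of particular interest:

- $\rho=0$ gives the empirical copula, with $\kappa=0$;
- $\rho=\omega=1$ gives the empirical beta copula, with $\kappa=1$;
- $\rho=1$ and $\omega=0$ give what we call the *coupled beta copula*, with $\kappa=0$.

The coupled beta copula is a mixture of joint laws of order statistics. It has the same margins as the empirical beta copula, so it is a genuine copula. Every member of the family satisfies the variance condition of KY (their Condition 2.9).

### 2.2. The statistic and its multiplier replicate

**Condition 2.2 (Observations and multipliers).** The observations are i.i.d. with continuous margins and the Frank copula
$$C(u)=-\frac1\theta\log\frac{e^{-\theta u_1}+e^{-\theta u_2}-e^{-\theta(u_1+u_2)}-e^{-\theta}}{1-e^{-\theta}},\qquad \theta=\theta_n\ge1 .$$
The multipliers $\xi_1,\dots,\xi_n$ are i.i.d., uniform on $\{-1,1\}$ and independent of the observations.

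The null hypothesis thus holds throughout. For $1\le k<n$, write $s=k/n$ and
$$D_k=\sqrt n\,s(1-s)\,(C^\nu_{1:k}-C^\nu_{k+1:n}),\qquad Q_k=\int D_k^2\,dC_{1:n},\qquad S_n=\max_kQ_k .$$

We use the replicates based on subsample ranks, which KY preferred in their Section 4.6. For a window $I$ of length $k$, let $h=\min(k^{-1/2},1/2)$. Let $\dot C_{j,I}(u)$ be the difference quotient of $C_I^\nu$ in its $j$th argument over $[u_j-h,u_j+h]\cap[0,1]$, truncated to $[0,1]$. With $u^{(1)}=(u_1,1)$ and $u^{(2)}=(1,u_2)$, put
$$B_I(u)=\frac1{\sqrt k}\sum_{i\in I}\xi_i\{\mathbf 1(\boldsymbol R_i^I/k\le u)-C_I(u)\},$$
$$\check{\mathbb C}_I(u)=K_kB_I(u)-\sum_{j=1}^2\dot C_{j,I}(u)\,K_kB_I(u^{(j)}).$$
The replicate of $D_k$ is
$$\check D_k=(1-s)\sqrt s\,\check{\mathbb C}_{1:k}-s\sqrt{1-s}\,\check{\mathbb C}_{k+1:n}.$$
Define $\check Q_k=\int\check D_k^2\,dC_{1:n}$ and $\check S_n=\max_k\check Q_k$. The test of nominal level $\alpha\in(0,1)$ rejects when
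$$\pi_n=\mathbb P(\check S_n\ge S_n\mid \boldsymbol X_1,\dots,\boldsymbol X_n)\le\alpha .$$
A Monte Carlo p-value based on a diverging number of replicates differs from $\pi_n$ by $o_{\mathbb P}(1)$, so the results below also apply to it.

## 3. The level of the tests under strong dependence

### 3.1. The threshold

The next two theorems are proven in Appendix C.

**Theorem 3.1 (Exact threshold).** *Assume Conditions 2.1 and 2.2, and let $\alpha\in(0,1)$ and $\gamma>0$.*

*(i) If $\theta\ge n^\gamma$, $\theta^3=O(n)$ and $\limsup\kappa^2\theta^3/n<50$, then*
$$\limsup\mathbb P(\pi_n\le\alpha)\le\alpha .$$
*If $n^\gamma\le\theta\le n^{1/3-\gamma}$, then $\mathbb P(\pi_n\le\alpha)\to\alpha$.*

*(ii) If $\liminf\kappa^2\theta^3/n>50$, then $\mathbb P(\pi_n\le\alpha)\to1$. No upper bound on $\theta$ is required.*

Kendall's tau of the Frank copula satisfies $1-\tau\sim4/\theta$ as $\theta\to\infty$ (Genest, 1987). This gives the following reformulation.

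**Corollary 3.2.** *Assume Condition 2.2 and $n(1-\tau)^3\to c\in(0,\infty)$. The test based on the empirical beta copula has asymptotic size at most $\alpha$ if $c>32/25$, and asymptotic size one if $c<32/25$. The tests based on the empirical copula and on the coupled beta copula have asymptotic size at most $\alpha$ for every such $c$.*

The second theorem says where the spurious change is found. Let $\hat k$ be any maximizer of $Q_k$.

**Theorem 3.3 (Size and location of the maximum).** *Assume Conditions 2.1 and 2.2, $\theta\ge n^\gamma$ for some $\gamma>0$, and $\theta^3/n\to\lambda\in[0,\infty)$. Then, in probability,*
$$18\,\theta S_n\to\max(1,\kappa^2\lambda/50),\qquad 18\,\theta\check S_n\to1 .$$
*Also in probability, $\hat k/n\to1/2$ if $\kappa^2\lambda<50$, and $\min(\hat k,n-\hat k)/n\to0$ if $\kappa^2\lambda>50$.*

### 3.2. The underlying expansion

From now on, $\varepsilon=1/\theta$ and $t=|1-2s|$. The following result is proven in Appendix B.

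**Proposition 3.4 (Second-order expansion).** *Assume Conditions 2.1 and 2.2, $\theta\ge n^\gamma$ for some $\gamma>0$, and $\theta^3\prec n$. Let $s_0=\log^{-A_0}n$ for a fixed $A_0>0$. There are numbers*
$$V\sim\frac{2\varepsilon}9,\qquad \beta\sim\frac{\theta^2}{900},\qquad \varepsilon^{3/2}\lesssim\sigma\prec\varepsilon^{3/2},$$
*and random variables $W,\check W$ not depending on $k$ such that, for $s_0\le s\le1-s_0$,*
$$Q_k=\frac V4-t^2\Big(\frac V4-\frac{\kappa^2\beta}n\Big)+W+O_\prec\big(\varepsilon^{3/2}\sqrt t+\varepsilon^{13/10}t+\varepsilon^{31/20}\big),\tag{3.1}$$
$$\check Q_k=\frac V4-t^2\frac V4+\check W+\Lambda_k+O_\prec\big(\varepsilon^{3/2}\sqrt t+\varepsilon^{31/20}\big),\tag{3.2}$$
*where $0\le\Lambda_k\prec n^{-1/2}$. The law of $W/\sigma$ converges to $N(0,1)$. So does, in probability, the conditional law of $\check W/\sigma$ given the observations.*

**Remark 3.5.** The smoothing bias of $C^\nu_{1:k}$ is approximately $\kappa b/k$, where
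$$b(u)=\frac12\sum_{j=1}^2u_j(1-u_j)\,\partial_j^2C(u).$$
A real change confined to the first few observations leaves a trace with the same $1/k$ profile. The bias produces the term $\kappa^2\beta t^2/n$ in (3.1), which the replicate lacks. That term vanishes at $s=1/2$, where the noise is largest. It is therefore harmless until it reverses the curvature of the parabola, which happens at $\kappa^2\theta^2/(900n)=1/(18\theta)$.

**Remark 3.6.** The term $\Lambda_k$ comes from estimating the partial derivatives. It can only raise the critical value, which is why the first claim of Theorem 3.1(i) is an inequality.

## 4. Conclusion

The asymptotic equivalence of the smooth and non-smooth change-point tests is not uniform over the Frank family. For the empirical beta copula, control of the level ends at $\theta^3=50n$. Taken at face value, this means $\tau\approx0.90$ for $n=1000$ and $\tau\approx0.95$ for $n=10\,000$. The convergence may be slow, and these values have not been checked by simulation.

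Just beyond the threshold, the false alarms fall near the ends of the sample, where smoothing was expected to help most. Multiplying the amount of independent smoothing by a positive constant only moves the threshold. Coupling the two coordinates removes the failure for all $n^\gamma\le\theta=O(n^{1/3})$.

The results do not cover the boundary case $\kappa^2\theta^3/n\to50$, other copula families, dependent multipliers or data-adaptive smoothing. They also make no claim about power.

## Appendix A: Bounds valid for every $\theta$

By rank invariance, we may take the observations to be $U_1,\dots,U_n$ with d.f. $C$. We write $C(E)$ for the mass of a set $E$ and $|\cdot|$ for the maximum norm. The processes below are bounded by powers of $n$. Events of negligible probability can therefore be discarded inside expectations, and the inequalities of Hoeffding and Azuma can be applied after truncation.

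### A.1. The Frank copula

Let $d(u)$ be the distance from $u$ to $\{(0,0),(1,1)\}$. Put
$$z=z(u)=\theta(u_1-u_2),\qquad f(z)=\log(1+e^z),\qquad p_1=1-f'(z),\qquad p_2=f'(z),$$
$$E_1(u)=[0,u_1]\times(u_2,1],\qquad E_2(u)=(u_1,1]\times[0,u_2].$$
The logistic density $g=f''=p_1p_2$ satisfies $|g'|\le g$ and $\int g^3=1/30$.

Let $\Psi$ be the numerator in the definition of $C$. Since $\Psi=(1-e^{-\theta})e^{-\theta C}$, it is within a factor 2 of $e^{-\theta\min(u_1,u_2)}$. The density of $C$ is $c=\theta(1-e^{-\theta})e^{-\theta(u_1+u_2)}/\Psi^2$. Hence, for derivatives of order $1\le r\le4$,
$$|\partial^rC|\lesssim\theta^{r-1},\qquad c\lesssim\theta e^{-|z|},\qquad C(E_j(u))=u_j-C(u)\lesssim\varepsilon+|u_1-u_2|.\tag{A.1}$$
In particular, outside an event of negligible probability, all observations lie in the band $\mathcal B=\{|z|\le\log^2n\}$. Since $H(u)$ has mean $u$ and variances $O(1/k)$, we also obtain
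$$|K_kC-C|\lesssim\min(\theta/k,k^{-1/2}).\tag{A.2}$$

Direct calculation gives $\partial_j^2C=-\theta\,\partial_jC\,(1-\partial_jC)$ and $\Psi/(e^{-\theta u_1}+e^{-\theta u_2})=1+O(e^{-\theta d(u)})$. When $\theta d(u)\ge\log^2n$, the following identities thus hold up to negligible errors:
$$C(u)=u_1-\varepsilon f(z),\qquad \partial_jC=p_j,\qquad \frac{c}{\theta g(z)}=1.\tag{A.3}$$

### A.2. Empirical measures and ranks

For a window $I$ of length $k$, let
$$\mathbb A_I(E)=k^{-1/2}\sum_{i\in I}\{\mathbf 1(U_i\in E)-C(E)\}.$$
Let $\mathbb A_I^\xi$ be the same sum with weights $\xi_i$, and let $\mathbb B_I=\mathbb A_I^\xi-\bar\xi_I\mathbb A_I$, where $\bar\xi_I$ is the mean multiplier in $I$. Apply Bernstein's inequality to the rectangles with vertices in $n^{-1}\mathbb Z^2$, and note that every strip of width $1/n$ contains $O_\prec(1)$ observations. This gives, for all windows and rectangles,
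$$|\mathbb A_I(E)|+|\mathbb A^\xi_I(E)|+|\mathbb B_I(E)|\prec C(E)^{1/2}+k^{-1/2},\qquad \mathbb B_I(E)-\mathbb A_I^\xi(E)\prec k^{-1/2}.\tag{A.4}$$

Call a coordinatewise map $T=(T_1,T_2)$ of the unit square *$k$-regular* if $T_j(0)=0$, $1-T_j(1)\prec1/k$ and
$$T_j(x)-T_j(y)-(x-y)\prec(|x-y|/k)^{1/2}+1/k .$$
Such a map satisfies
$$|T(u)-u|\prec\{d(u)/k\}^{1/2}+1/k,\qquad |T(u)-T(v)|\prec|u-v|+1/k .$$
Compositions of $k$-regular maps are $k$-regular.

By (A.4), the pair of marginal empirical d.f.s of $I$ is $k$-regular, and so is $H$. By inversion, so is the map $q_I$ whose $j$th coordinate at $w$ is the $\lfloor kw_j\rfloor$th smallest of the $U_{ij}$, $i\in I$, or zero if $kw_j<1$. We write $G$ for the pair of marginal empirical d.f.s of the whole sample, so that
$$Q_k=\frac1n\sum_{i=1}^nD_k(G(U_i))^2 .$$

Regular maps can move points by about $k^{-1/2}$, but $q_I$ and $G$ move them much less across the diagonal. Indeed, with $q=q_I(w)$, subtracting the two marginal empirical d.f.s gives
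$$\begin{aligned}(w_1-w_2)-(q_1-q_2)&=k^{-1/2}\{\mathbb A_I(E_1(q))-\mathbb A_I(E_2(q))\}+O(1/k),\\ G_1(x_1)-G_2(x_2)-(x_1-x_2)&=n^{-1/2}\{\mathbb A_{1:n}(E_1(x))-\mathbb A_{1:n}(E_2(x))\}.\end{aligned}\tag{A.5}$$

Finally, put $\mathbb C_I=\sqrt{|I|}\,(C_I-C)$, $N_I=1-\dot C_{1,I}-\dot C_{2,I}$ and
$$\mu_k=\sqrt n\,s(1-s)(K_kC-K_{n-k}C).$$
Then
$$D_k=\mu_k+(1-s)\sqrt s\,K_k\mathbb C_{1:k}-s\sqrt{1-s}\,K_{n-k}\mathbb C_{k+1:n}.$$
Since $B_I(w)=\mathbb B_I([0,q_I(w)])$, we also have the exact identity
$$\check{\mathbb C}_I(u)=N_I(u)K_kB_I(u)-\sum_{j=1}^2\dot C_{j,I}(u)\,\mathbb E_H\mathbb B_I\{E_j(q_I(H(u)))\}.\tag{A.6}$$

**Lemma A.1.** *Let $|I|=k$, $r=\varepsilon+k^{-1/2}$ and $|u_1-u_2|\prec r$. Then $|K_k\mathbb C_I(u)|+|\check{\mathbb C}_I(u)|\prec\sqrt r$. If also $d(u)\ge r\log^An$ with $A$ large enough, then $N_I(u)\prec k^{-1/4}$. Consequently, for all $k$ and all $x\in\mathcal B$,*
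$$|(D_k-\mu_k)(G(x))|^2+|\check D_k(G(x))|^2\prec s(1-s)\varepsilon+n^{-1/2}.\tag{A.7}$$
*The powers of $\log n$ do not depend on the sequence $\theta$.*

*Proof.* We have $\mathbb C_I(w)=\mathbb A_I([0,q])+\sqrt k\{C(q)-C(w)\}$, and both $\mathbb A_I$ and $\mathbb B_I$ have total mass zero. Regularity and (A.4) therefore bound $K_k\mathbb C_I(u)$ and $\check{\mathbb C}_I(u)$ by $O_\prec(d(u)^{1/2}+k^{-1/2})$. This proves the first claim when $d(u)<r\log^An$.

In the remaining case, for $A$ large, (A.3) applies at all points used below. The value $C_I(w)$ is $\lfloor kw_1\rfloor/k$ minus the empirical mass of $E_1(q)$. For $w=H(u)$, this yields
$$\mathbb C_I(w)=-\mathbb A_I(E_1(q))+\sqrt k\,\varepsilon\{f(z(w))-f(z(q))\}+O(k^{-1/2}).\tag{A.8}$$
As $f$ is 1-Lipschitz, (A.1), (A.4) and (A.5) show that this is $O_\prec(\sqrt r)$.

Truncation changes each derivative estimate by $O(k^{-1/2})$. Before truncation, $2h(\dot C_{1,I}+\dot C_{2,I})(u)$ is the sum of the increments
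$$C_I^\nu(v+(h,h))-C_I^\nu(v)$$
at $v=u-(h,0)$ and $v=u-(0,h)$. The map $T=q_I\circ H$ satisfies
$$T(v+(h,h))=T(v)+(h,h)+O_\prec(k^{-3/4}).$$
By (A.3), a translation by $(h,h)$ increases $C$ by $h$. By (A.4), each of the two increments is then $h+O_\prec(k^{-3/4})$. Hence $N_I(u)\prec k^{-1/4}$, and (A.6) gives $\check{\mathbb C}_I(u)\prec\sqrt r$.

To obtain (A.7), apply the first claim to both windows and use $sk^{-1/2}\le n^{-1/2}$. ∎

## Appendix B: Proof of Proposition 3.4

The assumptions of the proposition are in force in this appendix. In particular, $1/n\prec\varepsilon^3$, and every positive power of $\theta$ dominates every power of $\log n$. A window, or its length $k$, is *long* if $k\ge s_0n$. In that case $1/k\prec1/n$.

Let
$$\Omega=\{x\in\mathcal B:\varepsilon^{2/3}\le x_1\le1-\varepsilon^{2/3}\}.$$
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Omega,dC)$. A bound holds *near $\Omega$* if, for each fixed $A$, it holds within distance $\varepsilon\log^An$ of $\Omega$. The identities (A.3) apply there.

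Define
$$\varphi_x(u)=-\sum_{j=1}^2p_j(u)\mathbf 1(x\in E_j(u)),\qquad \psi_i=\varphi_{U_i}-\mathbb E\varphi_{U_i},\qquad Y_I=|I|^{-1/2}\sum_{i\in I}\psi_i,$$
and let $Y_I^\xi$ be the same sum with weights $\xi_i$. To treat both cases together, $a_i$ stands either for 1 or for $\xi_i$.

We record two elementary bounds. First, $|p_j(u)-p_j(v)|\lesssim\min(1,\theta|u-v|)$. By (A.4), for any window $J$, the function $F=n^{-1/2}\sum_{i\in J}a_i\psi_i$ therefore satisfies, near $\Omega$,
$$F(u)\prec(\varepsilon|J|/n)^{1/2}+n^{-1/2},\qquad F(u)-F(v)\prec|u-v|^{1/2}+n^{-1/2}.\tag{B.1}$$
These bounds are preserved by composition with $n$-regular maps, and hence by $K_k$ for long $k$.

Second, $|\psi_i|\le1$, and $\varphi_x(u)$ vanishes unless $|x_1-u_1|\le|x_1-x_2|+|u_1-u_2|$. For long $k$, any map $T$ with $|T(x)-x|\prec\varepsilon$, and $u\in\Omega$, it follows that
$$\int_\Omega|(K_k\psi_i)\circ T|\,dC\prec\varepsilon,\qquad \mathbb E|K_k\psi_1(u)|\prec\varepsilon.\tag{B.2}$$

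The proof rests on three lemmas.

**Lemma B.1 (Linearization).** *For a long window $I$ of length $k$, near $\Omega$,*
$$K_kC-C=\kappa b/k+O_\prec(1/n),\tag{B.3}$$
$$K_k\mathbb C_I=(K_kY_I)\circ q_I+O_\prec(\varepsilon^{9/8}),\tag{B.4}$$
$$\check{\mathbb C}_I=(K_kY_I^\xi)\circ q_I+N_IK_kB_I+O_\prec(\varepsilon^{9/8}).\tag{B.5}$$

*Proof.* Statement (B.3) is trivial if $\rho=0$. If the auxiliary samples are independent, a fourth-order Taylor expansion and (A.1) give the bias $b/m_k+O(\theta^3/m_k^2)$. If they are identical, then $\operatorname{Var}\{H_1(u_1)-H_2(u_2)\}\le|u_1-u_2|/m_k$, and (A.3) bounds the bias by $O_\prec(1/n)$. Averaging the two cases proves (B.3).

Next, expand $f$ around $z(q)$ in (A.8). By (A.5), $z(w)-z(q)\prec\theta(\varepsilon/n)^{1/2}$, so the quadratic term contributes $O_\prec(n^{-1/2})$. The linear term gives
$$\mathbb C_I=Y_I\circ q_I+O_\prec(n^{-1/2}).\tag{B.6}$$
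By regularity, both $q_I(H(u))$ and $H(q_I(u))$ equal $q_I(u)+H(u)-u+O_\prec(n^{-3/4})$. For $Y=Y_I$ or $Y_I^\xi$, (B.1) then yields
$$K_k(Y\circ q_I)-(K_kY)\circ q_I\prec n^{-3/8}\prec\varepsilon^{9/8}.\tag{B.7}$$
This proves (B.4).

Now take symmetric difference quotients in
$$C_I^\nu=C+\kappa b/k+k^{-1/2}K_k\mathbb C_I+O_\prec(1/n).$$
By (A.1), (B.1) and (B.6),
$$\dot C_{j,I}-p_j\prec\theta^2/n+n^{-1/4}\prec\varepsilon^{3/4}.$$
In the sum in (A.6), we may thus replace $\dot C_{j,I}(u)$ by $p_j(u)$ and $\mathbb B_I$ by $\mathbb A_I^\xi$, at a cost of $O_\prec(\varepsilon^{5/4})$. Put $F(w)=\mathbb A_I^\xi(E_j(q_I(w)))$. Then $F\prec\sqrt\varepsilon$ and $F(H(u))-F(u)\prec n^{-1/4}$. Since $|K_kp_j-p_j|\lesssim\theta^2/k$,
$$\mathbb E_H\big[\{p_j(H(u))-p_j(u)\}F(H(u))\big]\prec\theta^2\sqrt\varepsilon/n+\theta n^{-3/4}\prec\varepsilon^{5/4}.$$
Also, $p_j(q_I(w))-p_j(w)\prec\varepsilon$ by (A.5). The sum in (A.6) therefore equals $-K_k(Y_I^\xi\circ q_I)+O_\prec(\varepsilon^{5/4})$, and (B.7) gives (B.5). ∎

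The next lemma uses Corollary 8 of Bousquet, Klochkov and Zhivotovskiy (2020), which sharpens a bound of Feldman and Vondrák (2019). Let $\ell_S(\cdot)$ take values in $[0,M]$ and depend on an i.i.d. sample $S=(\zeta_1,\dots,\zeta_n)$ from $P$. Suppose that replacing one $\zeta_i$ changes $\ell_S$ by at most $\eta$ in supremum norm. Then, for $0<\delta<1/e$, with probability at least $1-\delta$,
$$\Big|\frac1n\sum_i\ell_S(\zeta_i)-\int\ell_S\,dP\Big|\lesssim\eta\log n\log(1/\delta)+M\sqrt{\log(1/\delta)/n}.\tag{B.8}$$

**Lemma B.2 (Removing the ranks from the integrals).**

*(a) For all $1\le k<n$,*
$$Q_k=\|D_k\circ G\|^2+O_\prec(\varepsilon^{5/3}),\qquad \check Q_k=\|\check D_k\circ G\|^2+O_\prec(\varepsilon^{5/3}).$$

*(b) Let $T=G$, or $T=q_I$ with $I$ long. Let $F$ be a possibly random function with $F\prec\sqrt\varepsilon$ and $F(u)-F(v)\prec|u-v|^{1/2}+\varepsilon^{9/8}$ near $\Omega$. Then*
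$$\|F\circ T\|^2=\|F\|^2+O_\prec(\varepsilon^{13/8}).$$

*(c) Let $I$ be long, of length $k$, and let $Y=Y_I$ or $Y_I^\xi$. If $F$ is independent of $(U_i,\xi_i)_{i\in I}$, then*
$$\langle F,K_kY\rangle\prec\varepsilon\sup_\Omega|F|,\qquad\langle F,(K_kY)\circ q_I\rangle\prec\varepsilon^{4/5}\sup_\Omega|F|.$$
*These two bounds hold simultaneously for polynomially many such pairs $(F,I)$.*

*Proof.* (a) Let $L$ be a large power of $\log n$. Apply (B.8) to $\zeta_i=(U_i,\xi_i)$ and
$$\ell_S(x)=\min\{D_k(G(x))^2,L\varepsilon\},$$
with ties in ranks broken by the time index.

Replacing one $\zeta_i$ moves every other rank by at most one and moves $G$ by at most $1/n$. It thus changes $C_I^\nu\circ G$ by $O(1/|I|)$, and $D_k\circ G$ by $O(n^{-1/2})$. We may therefore take $\eta\prec(\varepsilon/n)^{1/2}\prec\varepsilon^2$ and $\delta=e^{-\log^2n}$. By (A.2) and (A.7), the truncation is inactive on $\mathcal B$, except with negligible probability. Since $C(\Omega^c)\lesssim\varepsilon^{2/3}$, the first claim follows.

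For the replicate, first clip the terms $K_{|I|}B_I(u^{(j)})$ to $[-L,L]$. This too is inactive except with negligible probability. One replacement changes $K_{|I|}B_I$ and $\dot C_{j,I}$ by $O(|I|^{-1/2})$, including the effect of moving their argument. It therefore changes $\check D_k\circ G$ by $O(Ln^{-1/2})$, and the same argument applies.

(b) Let $\tilde T$ be the coordinatewise linear interpolant of $T$ on a uniform grid with mesh of order $\varepsilon^{3/2}$. Regularity gives
$$|\tilde T-T|\prec\varepsilon^{9/4},\qquad \tilde T_j'=1+O_\prec(\varepsilon^{3/4}).$$
Replacing $T$ by $\tilde T$ thus changes $\|F\circ T\|^2$ by $O_\prec(\varepsilon^{13/8})$.

By (A.5), $z(\tilde T(x))-z(x)\prec\varepsilon$ on $\Omega$. From (A.3) and $|g'|\le g$, we get $c(\tilde T(x))/c(x)=1+O_\prec(\varepsilon)$. A change of variables now yields
$$\|F\circ\tilde T\|^2=\{1+O_\prec(\varepsilon^{3/4})\}\int_{\tilde T(\Omega)}F^2\,dC .$$
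The symmetric difference of $\Omega$ and $\tilde T(\Omega)$ lies within $O_\prec(n^{-1/2})$ of the boundary of $\Omega$. Its mass is $O_\prec(n^{-1/2})$ at the two ends of $\Omega$ and negligible along the two long sides. This proves (b).

(c) Condition on $F$ and normalize so that $\sup_\Omega|F|=1$. By (B.2), Hoeffding's inequality and a union bound,
$$\int_{\Omega'}F(x)\,K_kY(x+v)\,dC(x)\prec\varepsilon$$
for all $v\in n^{-1}\mathbb Z^2$ with $|v|\le\varepsilon$, and for any fixed polynomial collection of sets $\Omega'\subset\Omega$. Taking $v=0$ proves the first bound.

For the second, cut $\Omega$ into $O(\varepsilon^{-1/5})$ pieces of diameter $O(\varepsilon^{1/5})$. On each piece, regularity gives $q_I(x)=x+v+O_\prec(\varepsilon^{8/5})$ for one of the above vectors $v$. By (B.1), dropping the remainder costs $O_\prec(\varepsilon^{4/5})$. The sum over the pieces is also $O_\prec(\varepsilon^{4/5})$. ∎

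It remains to study the rank-free process
$$Z_k=\frac1{\sqrt n}\sum_{i=1}^na_if_{k,i},\qquad f_{k,i}=\begin{cases}(1-s)K_k\psi_i,&i\le k,\\-sK_{n-k}\psi_i,&i>k.\end{cases}$$
Let $k_0=\lfloor n/2\rfloor$. Put $f_i=K_{k_0}\psi_i/2$ for $i\le k_0$ and $f_i=-K_{k_0}\psi_i/2$ for $i>k_0$. Define
$$V=\mathbb E\|K_{k_0}\psi_1\|^2,\qquad \Theta(U_1,U_2)=\langle K_{k_0}\psi_1,K_{k_0}\psi_2\rangle,\qquad\sigma^2=\mathbb E\Theta^2/8,$$
$$W^a=\frac1n\sum_{i\ne j}a_ia_j\langle f_i,f_j\rangle .$$
We write $W$ for $W^a$ when $a_i=1$, and $\check W$ when $a_i=\xi_i$.

**Lemma B.3 (The quadratic form).** *For $s_0\le s\le1-s_0$,*
$$\|Z_k\|^2=s(1-s)V+W^a+O_\prec(\varepsilon^{3/2}\sqrt t+\varepsilon^{7/4}).$$
*Moreover, $V$, $\sigma$, $W$ and $\check W$ have the properties stated in Proposition 3.4.*

*Proof.* *Diagonal terms.* By (B.2) and Hoeffding's inequality, $n^{-1}\sum_i\|f_{k,i}\|^2$ is within $O_\prec(\varepsilon/\sqrt n)$ of its mean. That mean is
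$$s(1-s)\{(1-s)V_k+sV_{n-k}\},\qquad V_k=\mathbb E\|K_k\psi_1\|^2 .$$
Let $\Gamma(u,v)=\mathbb E\psi_1(u)\psi_1(v)$. Near $\Omega$ we have $\mathbb E|\varphi_{U_1}(u)-\varphi_{U_1}(v)|\prec|u-v|$, because $p_j$ is $O(\theta)$-Lipschitz and $C(E_j)\prec\varepsilon$. Hence $\Gamma$ is $O_\prec(1)$-Lipschitz there.

With $H'$ an independent copy of $H$,
$$V_k=\int_\Omega\mathbb E\,\Gamma(H(x),H'(x))\,dC(x).$$
At any point, the empirical d.f.s of nested samples of sizes $m$ and $m'$ have mean squared difference at most $|1/m-1/m'|$. It follows that $V_k$ and $V_{n-k}$ both equal $V+O_\prec(\sqrt{t/n}+1/n)$.

*The value of $V$.* The Lipschitz bound also gives $V=\int_\Omega\Gamma(x,x)\,dC(x)+O_\prec(n^{-1/2})$. By (A.3), up to negligible errors, $C(E_j)=-\varepsilon\log p_j$, and $dC$ is Lebesgue measure in the coordinates $(x_1,p_1)$. Since $(\mathbb E\varphi_{U_1})^2\prec\varepsilon^2$,
$$V\sim2\varepsilon\int_0^1p^2\log(1/p)\,dp=\frac{2\varepsilon}9 .$$

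*Off-diagonal terms.* Their sum differs from $W^a$ by
$$\frac1n\sum_{i\ne j}a_ia_j\langle f_{k,i}-f_i,\;f_{k,j}+f_j\rangle.\tag{B.9}$$
For every window $J$, (B.1) gives, on $\Omega$,
$$n^{-1/2}\sum_{i\in J}a_i(f_{k,i}-f_i)\prec\sqrt{\varepsilon t}+n^{-1/4}.$$
Indeed, removing the smoothing operators costs $O_\prec(n^{-1/4})$, and the remaining scalar weights differ by $t/2$ outside a window of length at most $nt+1$.

The part of (B.9) with $i<j$ is a sum of martingale differences indexed by $j$. By (B.2), each is $O_\prec\{n^{-1/2}\varepsilon(\sqrt{\varepsilon t}+n^{-1/4})\}$. Azuma's inequality bounds their sum by $O_\prec(\varepsilon^{3/2}\sqrt t+\varepsilon^{7/4})$. The part with $i>j$ is handled by reversing time. This proves the expansion.

*The order of $\sigma$.* Let $\Sigma$ be the covariance operator of $K_{k_0}\psi_1$, so that $\mathbb E\Theta^2=\operatorname{tr}\Sigma^2$. By (B.2) and Schur's test, $\|\Sigma\|_{\rm op}\prec\varepsilon^2$. Thus $\mathbb E\Theta^2\le\|\Sigma\|_{\rm op}V\prec\varepsilon^3$.

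The kernel of $\Sigma$ equals
$$\mathbb E\{\varphi_{U_1}(x)\varphi_{U_1}(y)\}+O_\prec(\varepsilon^2+n^{-1/2}).$$
If $|x_1-x_2|\le\varepsilon$ and $|x-y|\le\varepsilon$, the expectation is at least $p_1(x)p_1(y)\,C(E_1(x)\cap E_1(y))\gtrsim\varepsilon$. Such pairs in $\Omega^2$ have $C\otimes C$-mass $\gtrsim\varepsilon$. Hence $\mathbb E\Theta^2\gtrsim\varepsilon^3$.

*Asymptotic normality.* We use Theorem 1 of Hall (1984). Let $h_n$ be a symmetric degenerate kernel of i.i.d. variables $\zeta_i$, and put $\tilde h_n(x,y)=\mathbb E\{h_n(\zeta_1,x)h_n(\zeta_1,y)\}$. The standardized sum $\sum_{i<j}h_n(\zeta_i,\zeta_j)$ is asymptotically standard normal if
$$\frac{\mathbb E\tilde h_n^2+n^{-1}\mathbb Eh_n^4}{(\mathbb Eh_n^2)^2}\to0 .$$
For $h_n=\Theta$, we have $\mathbb E\tilde h_n^2=\operatorname{tr}\Sigma^4\prec\varepsilon^4\mathbb E\Theta^2$ and, by (B.2), $\mathbb E\Theta^4\prec\varepsilon^2\mathbb E\Theta^2$. The ratio is thus $O_\prec(\varepsilon+\theta/n)$.

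The same bound holds for the kernel $(c_1\xi_i\xi_j+c_2\xi_i'\xi_j')\Theta(U_i,U_j)$, where $(c_1,c_2)\neq0$ is fixed and $\xi'$ is an independent multiplier sequence. The deterministic signs in the $f_i$ can be absorbed into the multipliers. By the Cramér–Wold device, two replicates of $\check W/\sigma$ converge jointly to independent standard normal variables. As in Hoeffding (1952), the conditional d.f. of $\check W/\sigma$ at any point then has mean tending to the normal d.f. and variance tending to zero.

Finally, move the sign change in $W$ from $k_0$ to an independent Binomial$(n,1/2)$ date, keeping the kernel $\Theta$. By exchangeability, the resulting variable has the law of $\check W$. By orthogonality of the summands, its mean squared distance from $W$ is $O(\sigma^2/\sqrt n)$. Hence $W/\sigma$ is asymptotically standard normal. ∎

**Proof of Proposition 3.4.** Put $I=1{:}k$, $J=k+1{:}n$, $F_I=K_kY_I$, $F_J=K_{n-k}Y_J$ and
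$$M_k=(1-s)\sqrt s\,F_I\circ q_I-s\sqrt{1-s}\,F_J\circ q_J .$$
Define $\check M_k$ in the same way from $Y^\xi$. Without $q_I$ and $q_J$, these are the two versions of $Z_k$.

Lemma B.2(b) removes $q_I$ and $q_J$ from the squared terms of $\|M_k\|^2$. For the cross term, write
$$\langle F_I\circ q_I,F_J\circ q_J\rangle-\langle F_I,F_J\rangle=\langle F_I\circ q_I-F_I,\;F_J\circ q_J\rangle+\langle F_I,\;F_J\circ q_J-F_J\rangle .$$
The two differences are $O_\prec(n^{-1/4})$ by (B.1), and the windows are independent. Lemma B.2(c) thus bounds the right-hand side by $O_\prec(n^{-1/4}\varepsilon^{4/5})$. Consequently,
$$\|M_k\|^2=\|Z_k\|^2+O_\prec(\varepsilon^{31/20}),\tag{B.10}$$
and the same holds for $\check M_k$ with $a_i=\xi_i$.

*The statistic.* By Lemma B.1, near $\Omega$,
$$D_k=M_k+\kappa(1-2s)\,b/\sqrt n+O_\prec(\varepsilon^{9/8}).$$
By (A.1), $b/\sqrt n\prec\sqrt\varepsilon$ and
$$|b(u)-b(v)|/\sqrt n\lesssim\min(\theta,\theta^2|u-v|)/\sqrt n\prec|u-v|^{1/2}.$$
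Thus Lemma B.2(b) applies to $F=D_k$ and $T=G$. Together with part (a), it gives $Q_k=\|D_k\|^2+O_\prec(\varepsilon^{13/8})$.

By Lemma B.2(c), the inner product of $M_k$ with the bias term is $O_\prec(t\varepsilon^{13/10})$. By (A.3) and the formula for $\partial_j^2C$,
$$\beta:=\|b\|^2\sim\theta^2\int_0^1x^2(1-x)^2dx\int_0^1p^2(1-p)^2dp=\frac{\theta^2}{900}.$$
Since $s(1-s)=(1-t^2)/4$, (B.10) and Lemma B.3 prove (3.1).

*The replicate.* By (B.5), $\check D_k=\check M_k+P_k+O_\prec(\varepsilon^{9/8})$ near $\Omega$, where
$$P_k=(1-s)\sqrt s\,N_IK_kB_I-s\sqrt{1-s}\,N_JK_{n-k}B_J .$$
Put $\Lambda_k=\|P_k\circ G\|^2$. Lemma A.1 gives $\Lambda_k\prec n^{-1/2}$.

Given the observations, both $\check M_k\circ G$ and $P_k\circ G$ have the form $n^{-1/2}\sum_i\xi_ig_i$ with fixed functions $g_i$. For the former, $\int_\Omega|g_i|\,dC\prec\varepsilon$ by (B.2). For the latter, $\sup_\Omega|g_i|\prec n^{-1/4}$. Their inner product is therefore $n^{-1}\sum_{i,j}\xi_i\xi_jc_{ij}$ with $c_{ij}\prec\varepsilon n^{-1/4}$. By hypercontractivity of Rademacher chaos, it is $O_\prec(\varepsilon^{7/4})$.

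Parts (a) and (b) of Lemma B.2 now give
$$\check Q_k=\|\check M_k\|^2+\Lambda_k+O_\prec(\varepsilon^{13/8}).$$
Combining this with (B.10) and Lemma B.3 proves (3.2). ∎

## Appendix C: Proofs of Theorems 3.1 and 3.3

Two lemmas cover the ranges left out by Proposition 3.4. The first shows that very early and very late dates do not produce a larger bias term.

**Lemma C.1.** *Suppose $\theta\ge n^\gamma$ and $\theta^3=O(n)$. If $A_0$ is large enough, then*
$$\max_{\min(s,1-s)<s_0}Q_k\le\frac{\kappa^2\theta^2}{900n}+o_{\mathbb P}(\varepsilon).$$

*Proof.* By symmetry, take $s<s_0$. In view of (A.7) and Lemma B.2(a), it suffices to bound $\|\mu_k\circ G\|$. By (A.2), the window $k+1{:}n$ contributes $O(s\theta/\sqrt n)=o(\sqrt\varepsilon)$. If $k\le\theta^{3/2}$, the window $1{:}k$ contributes $O(\sqrt{k/n})=o(\sqrt\varepsilon)$ as well.

Now let $k>\theta^{3/2}$, $x\in\Omega$ and $u=G(x)$. Since $k^{-1/2}\le\varepsilon^{3/4}$, (A.3) applies at $H(u)$. Put $X=\theta\{H_1(x_1)-H_2(x_1)\}$, so that
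$$\mathbb EX=0,\qquad \mathbb EX^2/2\le\kappa\theta^2x_1(1-x_1)/k .$$
As $|u_j-x_1|\prec\varepsilon$, regularity gives $z(H(u))=z(u)+X+O_\prec(\theta\sqrt{\varepsilon/k})$. Therefore
$$C(u)-K_kC(u)=\varepsilon\,\chi_{x_1}(z(u))+O_\prec(\sqrt{\varepsilon/k}),$$
where
$$\chi_{x_1}(z)=\mathbb Ef(z+X)-f(z)=\int_0^1(1-y)\,\mathbb E\{X^2g(z+yX)\}\,dy .$$
After multiplication by $k/\sqrt n$, the remainder is $O_\prec(\sqrt{s\varepsilon})$, with a power of $\log n$ that does not depend on $A_0$. It is thus $o_{\mathbb P}(\sqrt\varepsilon)$ for $A_0$ large. We may also replace $z(u)$ by $z(x)$, because $\chi_{x_1}$ is $O(\theta^2/k)$-Lipschitz and $z(u)-z(x)\prec\varepsilon$.

The inequalities of Hölder and Minkowski give
$$\int\chi_{x_1}^2\,g\,dz\le\|\chi_{x_1}\|_{L^3(\mathbb R)}^2\|g\|_{L^3(\mathbb R)}\le\Big(\frac{\mathbb EX^2}2\Big)^2\int g^3 .$$
Multiplying by $k^2\varepsilon^2/n$ and integrating over $x_1$ yields at most $\kappa^2\theta^2/(900n)$. ∎

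**Lemma C.2.** *Suppose $\kappa>0$ and $\theta^3\ge n\log^An$ with $A$ large enough. Then $\check S_n/S_n\to0$ in probability.*

*Proof.* Let $k=\lfloor s_1n\rfloor$ for a small constant $s_1>0$. Consider $u$ with $u_1\in[1/4,3/4]$ and $|u_1-u_2|\le\varepsilon+k^{-1/2}$. Put $a=\theta/\sqrt k$, $z=z(u)$ and $X=z(H(u))-z$, so that $|z|\le1+a$. Up to a negligible error,
$$C(u)-K_kC(u)=\varepsilon\,\mathbb E\{f(z+X)-f(z)-f'(z)X\},$$
and the integrand is nonnegative.

With probability $\omega>0$, the auxiliary samples are independent. Given that event, $X/a$ is asymptotically normal, uniformly in $u$, with variance bounded away from zero and infinity. There are two cases.

- If $a\le1$, the event $a\le|X|\le2a$ has probability $\gtrsim1$. On it, the integrand is $\gtrsim a^2$.
- If $a>1$, the event $\{zX\le0,\ |X|\ge4a\}$ has probability $\gtrsim1$. On it, the integrand is at least $a\int_0^1g$.

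Thus $C(u)-K_kC(u)\gtrsim\min(\theta/k,k^{-1/2})$ for large $n$, with a constant that does not depend on $s_1$. For $s_1$ small, (A.2) shows that this is at least twice $|C(u)-K_{n-k}C(u)|$. Fixing such an $s_1$, we obtain
$$\mu_k(u)^2\gtrsim\min(\theta^2/n,1).$$

With probability tending to one, a fixed positive fraction of the observations satisfy $U_{i1}\in[1/3,2/3]$ and $|z(U_i)|\le1$. By (A.4) and (A.5), the corresponding points $G(U_i)$ are of the kind just considered. For $A$ large, the bound (A.7), including its logarithmic factor, is $o\{\min(\theta^2/n,1)\}$. Hence $S_n\gtrsim\min(\theta^2/n,1)$ with probability tending to one, while $\check S_n$ is of smaller order. ∎

In the remaining proofs, $A_0$ is fixed and large. Whenever $\theta^3\prec n$, (A.7) gives
$$\max_{\min(s,1-s)<s_0}\check Q_k=o_{\mathbb P}(\varepsilon).\tag{C.1}$$

**Proof of Theorem 3.3.** By Proposition 3.4, uniformly in $s_0\le s\le1-s_0$,
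$$18\,\theta Q_k=1-t^2(1-\kappa^2\lambda/50)+o_{\mathbb P}(1),\qquad18\,\theta\check Q_k=1-t^2+o_{\mathbb P}(1).$$
The values of $t$ in this range become dense in $[0,1]$. Lemma C.1 and (C.1) control the other dates, and all the claims follow. ∎

**Proof of Theorem 3.1.** (i) We have
$$\frac V4-\frac{\kappa^2\beta}n=\frac\varepsilon{18}\Big\{1-\frac{\kappa^2\theta^3}{50n}+o(1)\Big\}\gtrsim\varepsilon .$$
By Lemma C.1, with probability tending to one the maximum of $Q_k$ is attained in the range of (3.1). For any constant $c_0>0$ and any power $L$ of $\log n$,
$$\sup_{t\ge0}\big\{L(\varepsilon^{3/2}\sqrt t+\varepsilon^{13/10}t)-c_0\varepsilon t^2\big\}\prec\varepsilon^{5/3}+\varepsilon^{8/5},$$
so this supremum is $o(\sigma)$. This bounds $S_n$ from above, and taking $k=k_0$ bounds both $S_n$ and $\check S_n$ from below. Since $\Lambda_{k_0}\ge0$, we obtain
$$S_n=V/4+W+o_{\mathbb P}(\sigma),\qquad\check S_n\ge V/4+\check W+o_{\mathbb P}(\sigma).$$
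With $\Phi$ the standard normal d.f., the conditional limit law of $\check W$ gives
$$\pi_n\ge1-\Phi(W/\sigma)-o_{\mathbb P}(1).$$
As $1-\Phi(W/\sigma)$ is asymptotically uniform, $\limsup\mathbb P(\pi_n\le\alpha)\le\alpha$.

If $\theta\le n^{1/3-\gamma}$, then $\max_k\Lambda_k=o_{\mathbb P}(\sigma)$. Maximizing (3.2) in the same way and using (C.1) gives $\check S_n=V/4+\check W+o_{\mathbb P}(\sigma)$. Then $\pi_n=1-\Phi(W/\sigma)+o_{\mathbb P}(1)$, and the size tends to $\alpha$.

(ii) By passing to subsequences, we may assume that either Lemma C.2 applies or $\theta^3\le n\log^An$. In the second case, (3.2) and (C.1) give $\check S_n=\{1+o_{\mathbb P}(1)\}/(18\theta)$. Taking $k=\lceil s_0n\rceil$ in (3.1) gives
$$S_n\ge\{1+o_{\mathbb P}(1)\}\frac{\kappa^2\theta^2}{900n}.$$
In both cases $\mathbb E\pi_n=\mathbb P(\check S_n\ge S_n)\to0$, so $\pi_n\to0$ in probability. ∎
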